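# Exact and asymptotically robust permutation tests without conditions on the pooled distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chung and Romano showed that the studentized permutation test, which is exact when two samples share a distribution, is asymptotically valid for equality of a parameter. They assume that the estimator is asymptotically linear at both distributions and at their mixture, that a variance estimator is consistent at all three, and that the sample fraction converges at a root-$N$ rate to a point of $(0,1)$. We show that asymptotic linearity at the two sampled distributions is enough. From any estimator we construct a randomized statistic whose permutation distribution is exactly standard normal for every data set. Its $p$-value is asymptotically equivalent to that of the Wald test with known variances. The equivalence holds under the null and all alternatives, for arbitrarily unbalanced samples, and uniformly over every class on which the estimator is uniformly asymptotically linear. No rate for the remainder is needed. The result extends to $k$ samples and vector parameters, and it fails if asymptotic linearity is weakened to asymptotic normality.

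*Key words:* asymptotic linearity, Behrens–Fisher problem, permutation test, sample splitting.

## 1. Introduction

We study permutation tests for comparing a parameter across independent samples. For $i=1,2$, let $X_{i,1},\dots,X_{i,n_i}$ be i.i.d. from a distribution $P_i$ on an arbitrary measurable space. Put $N=n_1+n_2$ and $n=\min_i n_i$, and let $Z$ be the vector of all observations. If $P_1=P_2$, every permuted vector $Z_\pi$ has the law of $Z$, so any statistic yields an exact test. Usually, however, the hypothesis of interest is the larger one
$$H_0:\ \theta(P_1)=\theta(P_2),$$
under which a permutation test can have the wrong level even in the limit (Romano [18]).

An estimator $\hat\theta$ is asymptotically linear at $P$ if, for i.i.d. observations from $P$,
$$\sqrt s\,\{\hat\theta(X_1,\dots,X_s)-\theta(P)\}=s^{-1/2}\sum_{l\le s}f_P(X_l)+o_P(1),\tag{1.1}$$
where $f_P$ has mean zero and variance $\sigma^2(P)\in(0,\infty)$. If this holds at $P_1$ and $P_2$, the Wald statistic
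$$S^0=\frac{\hat\theta_1-\hat\theta_2}{\{\sigma^2(P_1)/n_1+\sigma^2(P_2)/n_2\}^{1/2}}$$
is asymptotically standard normal under $H_0$. Here $\hat\theta_i$ is computed from all of sample $i$.

Following Neuhaus [16] and Janssen [10], Chung and Romano [4, Theorem 2.2] proved that the permutation distribution of the studentized difference has the same limit. They make three further assumptions:

- (a) $n_1/N=p+O(N^{-1/2})$ for some $p\in(0,1)$;
- (b) the expansion (1.1) also holds at $\bar P=pP_1+(1-p)P_2$;
- (c) a variance estimator is given that is consistent at $P_1$, $P_2$ and $\bar P$.

Later work has enlarged the class of statistics while keeping conditions of this kind. Chung and Romano [5] treat vector parameters. Fogarty [8] treats general prepivoted statistics, assuming (a) and (b). Bertanha and Chung [1] allow nonparametric rates and remove the rate in (a), but assume linearity uniformly over all mixtures of $P_1$ and $P_2$. Kim and Kim [11] assume a linearization under the permutation law itself. See [17] for a survey. Condition (b) concerns a distribution from which neither sample is drawn, yet without it the studentized test can reject a true null with probability tending to one (Example 2.1).

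Our aim is to remove (a), (b) and (c) together, and to do so uniformly in the underlying distributions. Uniformity rules out one shortcut, which is to pretest $P_1=P_2$ and switch to the Wald test on rejection. That device gives no guarantee for distinct pairs that are too close for the pretest to separate.

We compute the estimator on blocks within each sample and permute whole blocks, so that it is never evaluated on mixed data. Inference from a fixed number of group estimates is developed by Ibragimov and Müller [9] and Canay, Romano and Shaikh [3], and blocks are permuted for computational reasons in [7]. Full efficiency requires the number $K$ of blocks to diverge. But (1.1) permits a bias $a_b/\sqrt b$ at block size $b$, with $a_b\to0$ arbitrarily slowly, and averaging $K$ blocks turns this into about $a_b\sqrt K$ standard errors. So $K$ must be learned from the data, without losing exactness and without sacrificing a fixed fraction of the sample.

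We do this in stages of geometrically increasing size, each calibrated on the data that precede it. The stages are combined by the inverse normal method of adaptive trials (Lehmacher and Wassmer [12]). Calibration on past data also appears in Luedtke and van der Laan [14], and our rule for $K$ is in the spirit of Lepski [13]. The main work is to show that the calibration succeeds when the remainder in (1.1) has neither a known rate nor any moments.

Section 2 gives the two-sample test and Section 3 its generalizations. Section 4 isolates the technical ingredients. Proofs are in the Appendix.

## 2. An exact two-sample test

### 2.1. Construction

Let $n\ge16$, fix an integer $m\ge1$ with $16^m\le n$, and put $n_*=16^{-m}n/2$. In asymptotic statements we require only
$$m\to\infty,\qquad n_*\to\infty.$$
One may take $m=\max(1,\lfloor\frac18\log_2n\rfloor)$.

Write $\hat\theta(B)$ for the estimate from a block $B$ of observations. We use two devices defined in Section 4. The first is a crude but stable estimator $\theta^\circ(B)$, built from $\hat\theta$. The second is *Gaussian rounding*, which turns a variable with a known discrete law into an exactly normal one, and moves it little if that law is nearly normal.

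The stages are run in the order $r=m,m-1,\dots,1$. The *past* of stage $r$ consists of the first $\lfloor2^{-r}n_i\rfloor$ observations of each sample. Its *fresh data* are the next $n_{i,r}=\lfloor2^{1-r}n_i\rfloor-\lfloor2^{-r}n_i\rfloor$ observations. We mostly suppress $r$ in the notation.

**Step 1 (pilots).** Let $s$ be the largest power of 2 with $(r+1)s\le2^{-r}n$. Then $s\ge4^m$ and $4^{-m}s\ge n_*$. From the past of each sample take the first $r+1$ disjoint blocks of size $s$, called pilots.

For $0\le j\le m$, cut a pilot into $2^j$ consecutive equal blocks, its *level-$j$ pieces*. The pilot is *coherent at level $j$* if every piece $B$ of every level $j'<j$ satisfies
$$\bigl|\hat\theta(B)-\text{average of }\hat\theta\text{ over the level-}j\text{ pieces in }B\bigr|\le\frac1{j\sqrt s}.\tag{2.1}$$
Level 0 is always coherent. The *depth* of a pilot is the largest $j\le m$ such that it is coherent at all levels up to $j$.

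**Step 2 (block size and truncation).** Let $J$ be the smallest depth among all pilots, and call the first pilot of that depth the *selecting* pilot. Put $K=2^J$ and $b=s/K$. For each pilot define
$$\Lambda_j=2^{-j}\sqrt s\,\max_B|\hat\theta(B)-\theta^\circ(B)|,$$
where $B$ ranges over its level-$j$ pieces. Let $\hat\lambda$ be the largest $\Lambda_J$ among the nonselecting pilots. The *score* of a block of size $b$ is
$$W(B)=\begin{cases}\hat\theta(B),&\text{if }|\hat\theta(B)-\theta^\circ(B)|\le\hat\lambda\sqrt{K/b},\\ \theta^\circ(B),&\text{otherwise.}\end{cases}$$

**Step 3 (block permutation).** Put
$$K_0=\min_i\lfloor n_{i,r}/b\rfloor,\qquad K_i=\min\{\lfloor n_{i,r}/b\rfloor,\lfloor K_0^{3/2}\rfloor\}.$$
Score the first $K_i$ disjoint blocks of size $b$ in the fresh data of sample $i$. Let $\bar W_i$ and $\hat\Sigma_i$ be the mean and variance of these scores, with divisor $K_i$. Define
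$$U_r=\frac{\bar W_1-\bar W_2}{(\hat\Sigma_1/K_1+\hat\Sigma_2/K_2)^{1/2}},\tag{2.2}$$
with $U_r=0$ if $\hat\lambda>1$ or the denominator vanishes. Let $\mu_r$ be the distribution of $U_r$ over all permutations of the pooled scores.

**Step 4 (combination).** Let $G_r$ be the Gaussian rounding of $U_r$ with respect to $\mu_r$, with independent auxiliary randomness at each stage. The test statistic is
$$S^*=(1-2^{-m})^{-1/2}\sum_{r=1}^m2^{-r/2}G_r.$$
Its permutation distribution, including the auxiliary randomness, is
$$\hat R^*(t)=\frac1{N!}\sum_\pi \mathrm P\{S^*(Z_\pi)\le t\mid Z\}.$$

### 2.2. Main result

Limits are taken along a sequence of problems with $n\to\infty$. The distributions, the parameter and the estimator may all change along the sequence. We state the assumption for parameters in $\mathbb R^d$. In this section $d=1$ and $\Sigma_i=\sigma^2(P_i)$.

**Condition L.** For each $i$ there is a function $f_i$ with mean zero and covariance $\Sigma_i$ under $P_i$. The eigenvalues of $\Sigma_i$ stay in a compact subset of $(0,\infty)$. With $\theta_i=\theta(P_i)$, for every $\eta>0$,
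$$\max_{n_*\le s\le n_i}\mathrm P\Bigl\{\Bigl|\sqrt s\{\hat\theta(X_{i,1},\dots,X_{i,s})-\theta_i\}-s^{-1/2}\sum_{l\le s}f_i(X_{i,l})\Bigr|>\eta\Bigr\}\to0\tag{2.3}$$
and
$$\mathrm E\bigl[|f_i(X_{i,1})|^2\,;\,|f_i(X_{i,1})|>\eta\sqrt{n_*}\bigr]\to0.$$

For fixed distributions and a fixed estimator sequence, Condition L follows from (1.1) at $P_1$ and $P_2$.

**Theorem 2.1.**

(i) *For every estimator and every data set, $\hat R^*=\Phi$. If $P_1=P_2$, then $S^*$ is exactly standard normal.*

(ii) *Under Condition L, whether or not $H_0$ holds and whatever the behavior of $n_1/n_2$,*
$$\Phi(S^*)-\Phi(S^0)\xrightarrow{P}0.$$
*If $\sqrt n(\theta_1-\theta_2)$ is bounded, then $S^*-S^0\xrightarrow{P}0$.*

By (i), the one-sided permutation test based on $S^*$ rejects when $S^*>z_{1-\alpha}$. Since (ii) holds along arbitrary sequences, it gives the following uniform statement.

**Corollary 2.1.** *Let $\mathcal P$ be a class over which the remainder in (1.1) tends to zero in probability uniformly, the variables $f_P^2$ are uniformly integrable, and $\inf_P\sigma^2(P)>0$. For $0<\alpha<1$, as $\min(n_1,n_2)\to\infty$,*
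$$\sup_{P_1,P_2\in\mathcal P}\mathrm P\bigl\{I(S^*>z_{1-\alpha})\ne I(S^0>z_{1-\alpha})\bigr\}\to0.$$
*In particular, the rejection probability tends to $\alpha$ uniformly over pairs in $\mathcal P$ satisfying $H_0$. The same holds for two-sided tests.*

The test does not depend on $\mathcal P$, and $\mathcal P$ need not contain mixtures of its members. Taking $\mathcal P=\{P_1,P_2\}$ gives exactness and asymptotic validity without (a), (b) or (c). The test also has the limiting power of the Wald test, against both local and distant alternatives.

**Example 2.1 (Magnitudes of means).** Let $\theta(P)$ be the absolute value of the mean, $P_1=N(1,1)$, $P_2=N(-1,1)$ and $n_1=n_2=n$. Then $H_0$ and Condition L hold for $\hat\theta=|\bar X|$, so Theorem 2.1 applies. The statistic of [4] is
$$S=\sqrt n\,(|\bar X_1|-|\bar X_2|)\big/(\hat\sigma_1^2+\hat\sigma_2^2)^{1/2},$$
with sample variances $\hat\sigma_i^2$. After any permutation, its numerator is bounded in absolute value by the invariant quantity $\sqrt n|\bar X_1+\bar X_2|$. The observed data attain this bound with probability tending to one. The denominator tends to $\sqrt2$ for the observed data and to 2 for a random permutation. Hence the two-sided permutation $p$-value of $S$ tends to zero in probability.

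**Example 2.2 (Nonparametric rates).** Consider the values at a point of two Lipschitz densities that are positive there. Use a bounded, compactly supported kernel and one bandwidth $h$ for all blocks, and multiply both parameter and estimator by $\sqrt h$. The influence function is $O(h^{-1/2})$, its variance has a positive limit, and the remainder is $O(\sqrt{Nh^3})$. So Condition L holds if $Nh^3\to0$, $nh\to\infty$, and $m$ grows slowly enough that $n_*h\to\infty$.

**Example 2.3 (Asymptotic normality is not enough).** Fix $\alpha<1/2$ and $z=z_{1-\alpha}$. Let $g(x)=-x$ for $|x|\le z$ and $g(x)=x$ otherwise. Estimate the mean by $g(\sqrt s\bar X)/\sqrt s$. Since $g$ preserves symmetric laws, this estimator has the normal limit of the sample mean at every $P$ with finite positive variance.

Take $n_1=n_2=n$ and $P_1=P_2=N(0,1)$. The variables $A=\sqrt n(\bar X_1+\bar X_2)/2$ and $B=\sqrt n(\bar X_1-\bar X_2)/2$ are independent $N(0,1/2)$. For small $\eta$, the inequalities $|A-z|<\eta<B$ imply
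$$S^0=\{g(A+B)-g(A-B)\}/\sqrt2\ge\sqrt2A>z.$$
So on $\{|A-z|<\eta\}$ the Wald test has conditional rejection probability at least $\mathrm P(B>\eta)>\alpha$ given $A$. Every exact test has conditional rejection probability $\alpha$ given $A$, because $A$ is complete and sufficient for a common normal mean. Hence no exact test is asymptotically equivalent to the Wald test.

**Remark 2.1.** The studentized test can be retained when it visibly works. Suppose a variance estimator is consistent at $P_1$ and $P_2$. Let $\kappa$ be the Kolmogorov distance between $\Phi$ and the permutation distribution of the studentized statistic $S$. Use the test of [4] if $\kappa\le n^{-1/4}$, and use $S^*$ otherwise. This rule is exact, since $\kappa$ is permutation invariant and both tests are exact on each orbit. It remains equivalent to the Wald test, since the first $p$-value is within $\kappa$ of $1-\Phi(S)$.

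## 3. Generalizations

### 3.1. Several samples and vector parameters

Now take $k$ independent samples and $\theta(P)\in\mathbb R^d$, with $k$ and $d$ fixed. The null hypothesis is $\theta_1=\dots=\theta_k$. Put $D=(k-1)d$ and
$$H(x_1,\dots,x_k)=(x_1-x_k,\dots,x_{k-1}-x_k).$$
We use the construction of Section 2.1 with Euclidean norms and covariance matrices, replacing (2.2) by
$$U_r=\hat V^{-1/2}H(\bar W_1,\dots,\bar W_k),\qquad \hat V=H\operatorname{diag}(\hat\Sigma_i/K_i)H^\top.\tag{3.1}$$
Square roots are symmetric, and $U_r=0$ if $\hat\lambda>1$ or $\hat V$ is singular. Define
$$\Gamma=nH\operatorname{diag}(\Sigma_i/n_i)H^\top,\qquad \delta=\sqrt nH(\theta_1,\dots,\theta_k),\qquad S^0=\Gamma^{-1/2}\sqrt nH(\hat\theta_1,\dots,\hat\theta_k).$$
For $d=1$, $|S^0|^2$ is the statistic $T_{n,0}$ of [4].

**Theorem 3.1.**

(i) *If $Z$ is exchangeable, then $S^*\sim N(0,I_D)$. In particular, this is the permutation distribution of $S^*$ for every data set.*

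(ii) *Assume Condition L, and that the second largest sample size is $O(n)$. If $\delta$ is bounded, then $S^*-S^0\xrightarrow{P}0$. If $|\delta|\to\infty$, then $\delta^\top S^*/|\delta|\xrightarrow{P}\infty$.*

The condition on sample sizes is vacuous for $k=2$, and is weaker than that of [4, Theorem 3.1] for all $k$. The test that refers $|S^*|^2$ to the $\chi^2_D$ distribution is exact when $P_1=\dots=P_k$. By a subsequence argument, its $p$-value differs from the Wald $p$-value by $o_P(1)$ under every sequence covered by (ii).

### 3.2. Other test statistics

Maximum-type statistics can be handled by Gaussian prepivoting as in [8]. Suppose the $P_i$ are fixed and the estimator is asymptotically linear at each. Apply Steps 1–3 of stage 1 to the shortened samples that form the past of stage $m$. Put $\hat\Gamma=n'\hat V/2$, where $n'$ is their minimum size, and put $\hat\Gamma=I$ if this matrix is undefined or singular.

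The proof of Theorem 3.1 shows that $\hat\Gamma$ is independent of $S^*$ under exchangeability, and that $\hat\Gamma-\Gamma\xrightarrow{P}0$ under the conditions of (ii). Let $G\sim N(0,I_D)$. Let $g$ be a continuous function such that $g(V^{1/2}G,V)$ has a continuous law for each positive definite $V$. Referring $g(\hat\Gamma^{1/2}S^*,\hat\Gamma)$ to this law at $V=\hat\Gamma$ then gives an exact and asymptotically valid test.

## 4. Technical ingredients

Below, $C$ denotes a positive constant that may change from line to line. It does not depend on $n$, the stage or the level.

### 4.1. Gaussian rounding

Let $\gamma=N(0,I_D)$, and let $\mu$ be a finitely supported law on $\mathbb R^D$. For an integer $T\ge1$, partition $\mathbb R^D$ into the half-open grid cubes $Q$ of side $1/T$, and put
$$h_T(u)=\begin{cases}u,&|u|\le2T,\\ Tu/|u|,&|u|>2T.\end{cases}$$
Let $T=T(\mu)$ be the largest integer such that
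$$(1-1/T)\,\mu\{h_T\in Q\}\le\gamma(Q)\quad\text{for all }Q.\tag{4.1}$$
It exists because $T=1$ qualifies, while large $T$ do not since $\mu$ has an atom.

To round $u$, with probability $1-1/T$ draw $G$ from $\gamma$ conditioned on the cube containing $h_T(u)$. Otherwise draw $G$ from
$$\rho=T\Bigl[\gamma-(1-1/T)\sum_Q\mu\{h_T\in Q\}\,\gamma(\cdot\mid Q)\Bigr],$$
which is a probability measure by (4.1). This is a variant of the usual maximal coupling.

**Lemma 4.1.**

(a) *If $U\sim\mu$, its rounding has law $\gamma$.*

(b) *The rounding of any $u$ has the form $G=tu+e$, where $0<t\le1$, $t|u|\ge\min(|u|,T)$ and $\mathrm E|e|\le2\sqrt D+2$. If $|u|\le2T$, then $\mathrm P(|G-u|>\sqrt D/T)\le1/T$.*

(c) *If $\mu_n\Rightarrow\gamma$, then $T(\mu_n)\to\infty$.*

### 4.2. A stable center

We define $\theta^\circ$ one coordinate at a time, by the interval-intersection method of Devroye, Lerasle, Lugosi and Oliveira [6]. Let $B$ have size $b$ divisible by $2^m$. For $1\le j\le m$, cut $B$ into $q=2^j$ equal parts. Let $I_j$ be the closed interval between the $\lceil q/4\rceil$th smallest and the $\lceil q/4\rceil$th largest of their estimates. Take the least $j$ for which $I_j\cap\dots\cap I_m$ is nonempty, and let $\theta^\circ(B)$ be the midpoint of this intersection.

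**Lemma 4.2.** *Assume Condition L. For all large $n$, every stage, and every block $B$ from sample $i$ of size $b=2^{-j}s$ with $0\le j\le m$,*
$$\mathrm P\{\sqrt b\,|\theta^\circ(B)-\theta_i|>t\}\le Ce^{-t^2/C},\qquad0\le t\le2^{m/2}.$$

The definitions in Section 2.1 give
$$(r+1)K\le K_0\le4(r+1)K,\qquad 2^{-r}n/b\le2(r+1)K,\qquad K_ib\le2^{1-r}n_i.\tag{4.2}$$
So $\theta^\circ$ is evaluated on at most $C8^m$ possible blocks, counting all stages and all values of $J$. With probability tending to one, none of them has $\sqrt b|\theta^\circ(B)-\theta_i|>2^{m/2}$.

**Convention.** In the remaining asymptotic arguments we replace $\theta^\circ(B)$ by $\theta_i$ whenever this inequality holds. This changes $S^*$ only with vanishing probability, and it ensures
$$\mathrm E\bigl|\sqrt b\{\theta^\circ(B)-\theta_i\}\bigr|^4\le C.\tag{4.3}$$

### 4.3. Calibration by pilots

Fix a sample $i$, a stage $r$, a level $j$ and a number $\lambda\ge0$. Put $K=2^j$ and $b=s/K$. For a block $B$ of size $b$, define
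$$\xi=\sqrt b\{\hat\theta(B)-\theta_i\},\qquad c=\sqrt b\{\theta^\circ(B)-\theta_i\},\qquad L=b^{-1/2}\sum_{x\in B}f_i(x).$$
Let $\xi^\lambda=\xi$ if $|\xi-c|\le\lambda\sqrt K$, and $\xi^\lambda=c$ otherwise. This is the standardized score. Put
$$F_i(j,\lambda)=\mathrm P\{\text{a pilot from sample }i\text{ is coherent at level }j\text{ and has }\Lambda_j\le\lambda\},$$
$$\Delta_i(j,\lambda)=\sqrt K\,|\mathrm E\xi^\lambda|+\mathrm E|\xi^\lambda-L|^2.$$
The key fact is that a nonvanishing chance of passing the pilot check already controls the bias and variance of the score.

**Lemma 4.3.** *Assume Condition L. Let $r,j\le m$ and $\lambda\in[0,1]$ be nonrandom sequences.*

(a) *If $j\to\infty$, then for each $\eta>0$ the probability that a pilot is coherent at level $j$ and has $\Lambda_j>\eta$ tends to zero.*

(b) *If $\liminf F_i(j,\lambda)>0$, then $\Delta_i(j,\lambda)=O(1)$. If in addition $j\to\infty$ and $\lambda\to0$, then $\Delta_i(j,\lambda)\to0$.*

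Because the selecting pilot is left out of $\hat\lambda$, these conclusions pass to the random pair $(J,\hat\lambda)$ without a union bound over levels.

**Lemma 4.4.** *Assume Condition L.*

(a) *At stage $r$, $\mathrm P\{F_i(J,\hat\lambda)\le\varepsilon\}\le k(r+1)\varepsilon^r$ for every $\varepsilon\in(0,1)$.*

(b) *At each fixed stage, $J\to\infty$, $\hat\lambda\to0$ and $\Delta_i(J,\hat\lambda)\to0$ in probability.*

### 4.4. A limit theorem for permuted scores

The last ingredient is a form of the combinatorial central limit theorem. It places no restriction on the distances between the group means.

**Lemma 4.5.** *Let nonrandom vectors $w_1,\dots,w_M\in\mathbb R^d$ be divided into $k$ groups of sizes $K_i$, with $K_0=\min_iK_i\to\infty$ and $M=o(K_0^2)$. Suppose the eigenvalues of the group covariances are bounded away from zero. Suppose also that the largest distance from a vector to its group mean is $o(\sqrt{K_0})$. Then the permutation distribution of the statistic (3.1), computed from these vectors, converges weakly to $\gamma$.*

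## 5. Conclusion

When a Wald test is justified by asymptotic linearity at the sampled distributions, exactness under identical distributions can be added at no first-order cost in level or power. For two samples this needs no condition on the mixture, no variance estimator and no balance between the sample sizes, and it holds uniformly. Example 2.1 shows that the studentized test must be changed to reach this generality. Example 2.3 shows that asymptotic normality would not suffice.

The results are first order. We prove no convergence rate and make no claim to the higher-order accuracy of bootstrap prepivoting [8]. The statistic depends on auxiliary randomness, on the order of the observations and on the units of $\theta$, although these effects vanish in the limit. Its constants were chosen to simplify the proofs, and we have not studied its power in small samples.

## Appendix: Proofs

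We use one consequence of Condition L throughout. Along any sequence of block sizes in $[n_*,n_i]$, the Lindeberg theorem shows that $\Sigma_i^{-1/2}L$ and $\Sigma_i^{-1/2}\xi$ converge in law to $N(0,I_d)$. Since $\mathrm E|\Sigma_i^{-1/2}L|^2=d$, the variables $|L|^2$ are uniformly integrable.

**Proof of Lemma 4.1.** Part (a) follows from the definition of $\rho$.

For (b), take $tu=h_T(u)$. On the first branch of the rounding, $|e|\le\sqrt D/T$. The second branch has probability $1/T$. Since $\rho\le T\gamma$ and $|h_T|\le2T$, it contributes at most $\sqrt D+2$ to $\mathrm E|e|$.

For (c), fix a large $T$. Only finitely many cubes meet the range of $h_T$. If $Q$ does not meet the sphere of radius $T$, then $\{h_T\in Q\}\subset Q$. If it does, then $\{h_T\in Q\}\subset Q\cup\{|u|>2T\}$, and
$$\gamma(Q)\ge(2\pi)^{-D/2}T^{-D}e^{-(T+\sqrt D)^2/2}\ge T\gamma\{|u|>2T\}$$
once $T$ is large enough. In both cases, the left side of (4.1) for $\mu_n$ has upper limit at most $(1-T^{-2})\gamma(Q)$. Hence $T(\mu_n)\ge T$ eventually. ∎

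**Proof of Lemma 4.2.** Consider one coordinate. There is $A\ge1$ such that, for large $n$ and all sizes in $[n_*,n]$, the standardized estimate lies in each of $[-A,0)$ and $(0,A]$ with probability at least $0.45$. Cut $B$ into $q=2^l$ parts, where $1\le l\le m$. By Hoeffding's inequality, except with probability $2e^{-q/200}$, each of these two intervals receives at least $0.4q$ of the standardized estimates. In that case
$$\theta_i\in I_l\subset\bigl[\theta_i-A\sqrt{q/b},\ \theta_i+A\sqrt{q/b}\bigr].$$
If this holds for all $l\ge l_0$, then $\theta^\circ(B)\in I_{l_0}$. Therefore
$$\mathrm P\{\sqrt b|\theta^\circ(B)-\theta_i|>A2^{l_0/2}\}\le Ce^{-2^{l_0}/200},\qquad1\le l_0\le m.$$
The claim follows by choosing $2^{l_0}$ of order $t^2$ and summing over coordinates. ∎

**Proof of Lemma 4.3.** Index the level-$j$ pieces of a pilot by $l=1,\dots,K$. Put $\zeta=|c|+|L|$. By (4.3), $\zeta^2$ is uniformly integrable.

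(a) We use the inequality of Montgomery-Smith [15]: partial sums $s_l$ of i.i.d. random vectors satisfy
$$\mathrm P\Bigl(\max_{l\le M}|s_l|>30\eta\Bigr)\le9\,\mathrm P(|s_M|>\eta).\tag{A.1}$$
Let $R_l=(\xi_l-L_l)/\sqrt K$. Fix $\eta>0$ and a level $j'\ge1$, and put $q=2^{j'}$. Let $a_1,\dots,a_q$ be the sums of the $R_l$ over the level-$j'$ pieces. These sums are i.i.d. If the pilot is coherent at level $j>j'$, then by (2.1) each $|a_g|$ is at most $1/j$ plus the norm of the remainder in (2.3) for piece $g$. Thus
$$\mathrm P\{\text{coherent at level }j,\ \max_g|a_g|>\eta\}\to0.\tag{A.2}$$

Put $p=\mathrm P(|a_1|>\eta)$ and $u=\mathrm P(|R_1|>60\eta)$. By (A.1), $1-(1-u)^{K/q}\le9p$. Hence $u\le9p$, and $Ku/q\le18p$ when $p\le1/18$.

Suppose $|a_1|\le\eta$ and some term of $a_1$ has $|R_l|>62\eta$. Then $|a_1-R_l|>61\eta$. This last event is independent of $R_l$ and has probability at most $p+u\le10p$. So the probability that $|a_1|\le\eta$ and such a term exists is at most $180p^2$ when $p\le1/18$. It is therefore at most $324p^2$ for every $p$. By independence across the $q$ pieces,
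$$\mathrm P\{\max_g|a_g|\le\eta,\ \max_l|R_l|>62\eta\}\le324\,qp^2(1-p)^{q-1}\le C/q.$$
Combine this with (A.2), and let $n\to\infty$ and then $q\to\infty$. The probability of coherence together with $\max_l|R_l|>62\eta$ tends to zero. Finally,
$$\Lambda_j\le\max_l|R_l|+\max_l\zeta_l/\sqrt K,$$
and the last term is $o_P(1)$ by uniform integrability.

(b) Put $Y=\xi^\lambda-L$, so that $|Y|\le\zeta+\lambda\sqrt K$. This settles the first claim for bounded $j$. Passing to subsequences, we may assume $j\to\infty$.

On the event defining $F_i(j,\lambda)$, no piece is truncated. Hence (2.1) with $j'=0$ and (2.3) give $\varepsilon>0$ and $\eta_n\to0$ such that, for large $n$,
$$\mathrm P\Bigl\{\Bigl|K^{-1/2}\sum_lY_l\Bigr|\le\eta_n\Bigr\}\ge\varepsilon.\tag{A.3}$$
From now on let $Y$ denote one coordinate, with variance $v$.

Suppose that along a subsequence $v$ is bounded away from zero and $\lambda/\sqrt v\to0$. Then $|Y-\mathrm EY|\le\zeta+o(\sqrt{Kv})$, with a nonrandom last term. For each $\eta>0$ and large $n$,
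$$v^{-1}\mathrm E\bigl[|Y-\mathrm EY|^2;\,|Y-\mathrm EY|>\eta\sqrt{Kv}\bigr]\le4v^{-1}\mathrm E\bigl[\zeta^2;\,\zeta>\eta\sqrt{Kv}/2\bigr]\to0.$$
So $(Kv)^{-1/2}\sum_l(Y_l-\mathrm EY)$ is asymptotically standard normal. Its probability of falling in any interval of length $2\eta_n/\sqrt v$ then tends to zero, which contradicts (A.3).

It follows that $v=O(1)$, and that $v\to0$ if $\lambda\to0$. Chebyshev's inequality and (A.3) give
$$\sqrt K|\mathrm EY|\le\eta_n+\sqrt{2v/\varepsilon}.$$
Since $\mathrm EL=0$, both claims follow. ∎

**Proof of Lemma 4.4.** (a) Condition on one pilot, and let $j$ be its depth. At least $r$ other pilots come from sample $i$, and they are independent of it. Suppose the conditioned pilot is the selecting one and $F_i(J,\hat\lambda)\le\varepsilon$. Then each of those others is coherent at level $j$ and satisfies $F_i(j,\Lambda_j)\le\varepsilon$.

The function $F_i(j,\cdot)$ is the subdistribution function of $\Lambda_j$ on the event of coherence. So each of these independent events has probability at most $\varepsilon$. Summing over the $k(r+1)$ choices of the conditioned pilot proves (a).

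(b) At a fixed level, (2.1) consists of finitely many comparisons. In each, the linear terms cancel and the remainders are $o_P(s^{-1/2})$. Thus every depth tends to infinity in probability, and so does $J$.

If $\hat\lambda>\eta$, then some pilot is coherent at level $j$ and has $\Lambda_j>\eta$, where $j$ is the depth of a different pilot. Condition on the latter and apply Lemma 4.3(a). There are finitely many pairs of pilots, so $\hat\lambda\xrightarrow{P}0$.

Choose $\eta_n\to0$ with $\mathrm P(J\ge1/\eta_n,\ \hat\lambda\le\eta_n)\to1$. By Lemma 4.3(b), for every $\varepsilon>0$, $\Delta_i(j,\lambda)\to0$ uniformly over
$$\{(j,\lambda):\ j\ge1/\eta_n,\ \lambda\le\eta_n,\ F_i(j,\lambda)>\varepsilon\}.$$
Now use (a) and let $\varepsilon\to0$. ∎

**Proof of Lemma 4.5.** Let $\bar w_i$ and $\Omega_i$ be the group means and covariances, and let $\bar w$ be the pooled mean. The pooled covariance is
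$$\Omega=\sum_i\frac{K_i}M\bigl\{\Omega_i+(\bar w_i-\bar w)(\bar w_i-\bar w)^\top\bigr\}.$$
Hence $\Omega\succeq I/C$ and $|\Omega^{-1/2}(\bar w_i-\bar w)|^2\le M/K_i=o(K_0)$. The vectors $y_l=\Omega^{-1/2}(w_l-\bar w)$ therefore have mean zero, covariance $I$ and $\max_l|y_l|^2=o(K_0)$.

After a random permutation, the first and second sample moments of the $y_l$ in each group have variances at most $C\max_l|y_l|^2/K_0\to0$. With $V=H\operatorname{diag}(\Omega/K_i)H^\top$, it follows that $V^{-1/2}\hat V_\pi V^{-1/2}\xrightarrow{P}I$.

Put $O=\hat V_\pi^{-1/2}V^{1/2}$. Then $O^\top O\xrightarrow{P}I$. Also $O$ has positive eigenvalues, being a product of two positive definite matrices. The only orthogonal matrix with nonnegative real eigenvalues is $I$, so $O\xrightarrow{P}I$.

It remains to treat $V^{-1/2}H\bar w^\pi$, where $\bar w^\pi$ stacks the permuted group means. Its inner product with a unit vector equals $\sum_ia_i^\top\bar y_i^\pi$, where $\sum_ia_i=0$ and $\sum_i|a_i|^2/K_i=1$. This is $\sum_lx_{l,\pi(l)}$, with $x_{l,l'}=a_i^\top y_{l'}/K_i$ for positions $l$ in group $i$.

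The array has zero row and column sums, $\sum x_{l,l'}^2=M$ and $\max|x_{l,l'}|\to0$. For such an array, Bolthausen's theorem [2] bounds the Kolmogorov distance from $N(0,M/(M-1))$ by $CM^{-1}\sum|x_{l,l'}|^3$, which tends to zero. The Cramér–Wold device completes the proof. ∎

**Proof of Theorem 3.1(i).** Let $\mathcal F_r$ be generated by the past of stage $r$ and the auxiliary randomness of stages $r+1,\dots,m$. It determines $G_{r+1},\dots,G_m$, the positions of the fresh blocks and the score function.

Given $\mathcal F_r$, the fresh observations are exchangeable, and hence so are the scores. Given also the multiset of scores, $U_r$ has law $\mu_r$. By Lemma 4.1(a), $G_r$ has law $\gamma$ and is independent of $\mathcal F_r$. Thus the $G_r$ are independent standard normal vectors, jointly independent of $\mathcal F_m$, and $S^*\sim\gamma$. A uniform permutation of a fixed data set is exchangeable, which gives the second assertion. ∎

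**Proof of Theorem 3.1(ii).** First we note that
$$I/C\preceq nH\operatorname{diag}(I_d/n_i)H^\top\preceq CI.\tag{A.4}$$
Indeed, if $H^\top x=(a_1,\dots,a_k)$, then $\sum_ia_i=0$, and the quadratic form is $\sum_i(n/n_i)|a_i|^2$. All but at most one of the weights $n/n_i$ are bounded below, and the remaining $a_i$ is minus the sum of the others. Bounds of the same form follow for $\Gamma$.

Write
$$U_r=A_r(2^{-r/2}\delta+\nu_r),\qquad A_r=(2^{-r}n\hat V)^{-1/2},\qquad\nu_r=(2^{-r}n)^{1/2}H(\bar W_i-\theta_i)_{i\le k}.$$
When $U_r$ is set to zero by definition, put $A_r=0$ and $\nu_r=0$.

*Step 1: a fixed stage.* Let $\bar f_r$ stack the averages of the $f_i$ over the fresh data of stage $r$. We show that, for fixed $r$,
$$A_r-\Gamma^{-1/2}\xrightarrow{P}0,\qquad\nu_r-(2^{-r}n)^{1/2}H\bar f_r\xrightarrow{P}0,\qquad T(\mu_r)\xrightarrow{P}\infty.\tag{A.5}$$
The fresh data are independent of the past. By Lemma 4.4(b), we may therefore treat $J$ and $\lambda=\hat\lambda$ as nonrandom, with $J\to\infty$, $\lambda\to0$ and $\Delta_i(J,\lambda)\to0$.

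We have
$$2^{-r}n/(K_ib)-n/n_i\to0.\tag{A.6}$$
If $K_i=\lfloor n_{i,r}/b\rfloor$, the ratio of the two terms tends to one. Otherwise both are $O(K_0^{-1/2})$ by (4.2).

Since $K_i\ge K$ and $\Delta_i\to0$, the average of $\xi^\lambda-L$ over the $K_i$ blocks is $o_P(K^{-1/2})$. By (4.2), $\bar W_i-\theta_i$ is then within $o_P(n^{-1/2})$ of the average of $f_i$ over the observations used. The difference between that average and the average over all fresh observations has covariance $\Sigma_i\{1/(K_ib)-1/n_{i,r}\}$. This is $o(1/n)$ by (A.6), which proves the second claim in (A.5).

The weak law of large numbers, uniform integrability of $|L|^2$ and $\mathrm E|\xi^\lambda-L|^2\to0$ give $b\hat\Sigma_i-\Sigma_i\xrightarrow{P}0$. With (A.6), this proves the first claim.

There are at most $kK_0^{3/2}$ fresh blocks. By (4.3),
$$\mathrm P\bigl(\max_l|c_l|>\eta\sqrt{K_0}\bigr)\le C\eta^{-4}K_0^{-1/2}\to0.$$
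Since $|\xi_l^\lambda|\le|c_l|+\lambda\sqrt K$, we get $\max_l|\xi_l^\lambda|=o_P(\sqrt{K_0})$. So the vectors $\sqrt b\,W(B)$ satisfy the assumptions of Lemma 4.5 in probability. Rescaling the scores does not change (3.1), and the third claim follows from Lemma 4.1(c).

*Step 2: a bound for all stages.* We show that, for large $n$ and every $r\le m$, there is an event $E_r$ with
$$\mathrm P(E_r^c)\le Ce^{-r/C},\qquad\|A_r\|\le C\text{ on }E_r,\qquad\mathrm E[|\nu_r|;E_r]\le C\sqrt r.\tag{A.7}$$
We include $\{\hat\lambda>1\}$ in $E_r$, since $A_r$ and $\nu_r$ vanish there. By Lemma 4.4(a), the event $\min_iF_i(J,\hat\lambda)\le1/2$ has probability at most $k^2(r+1)2^{-r}$. It remains to consider a past for which $\lambda=\hat\lambda\le1$ and $\min_iF_i(J,\lambda)>1/2$. Condition on such a past.

Lemma 4.3(b) holds along all sequences, so $\Delta_i(J,\lambda)\le C$ uniformly over these pasts and all stages, for large $n$. The average of the $\xi^\lambda$ in each sample thus has expected norm at most $C/\sqrt K$. By (4.2), the conditional mean of $|\nu_r|$ is at most $C\sqrt r$.

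Next consider slabs $\{x:|e^\top x-t|\le a\}$, with $|e|=1$ and $t\in\mathbb R$. By asymptotic normality, we can fix $a>0$ so that, for large $n$ and all block sizes in $[n_*,n]$, the variable $\xi$ lies in any such slab with probability at most $1/8$. Also $\mathrm P(\xi^\lambda=\xi)\ge F_i(J,\lambda)>1/2$. Hence $\xi^\lambda$ misses each slab with probability at least $3/8$.

Slabs form a Vapnik–Chervonenkis class. So, except with probability $Ce^{-K_i/C}$, all their empirical probabilities are within $1/8$ of the true ones. In that case each slab misses at least a quarter of the standardized scores of sample $i$, and therefore $b\hat\Sigma_i\succeq a^2I/4$. By (4.2) and (A.4), these bounds give $\|A_r\|\le C$. Since $K_i\ge r+1$, (A.7) follows.

By Lemma 4.1(b) and (A.7), we may now write
$$G_r=2^{-r/2}t_rA_r\delta+\epsilon_r,\qquad0<t_r\le1,\qquad\mathrm E[|\epsilon_r|;E_r]\le C\sqrt r.\tag{A.8}$$
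For each fixed $r$, Step 1 also gives $\epsilon_r=O_P(1)$.

*Step 3: bounded $\delta$.* Fix $r_0$. By (A.5) and Lemma 4.1(b), $G_r-U_r\xrightarrow{P}0$ for $r\le r_0$. Consequently
$$\sum_{r\le r_0}2^{-r/2}G_r=\Gamma^{-1/2}\Bigl\{(1-2^{-r_0})\delta+\sqrt nH\sum_{r\le r_0}2^{-r}\bar f_r\Bigr\}+o_P(1).$$
By (2.3), $S^0=\Gamma^{-1/2}(\delta+\sqrt nH\bar f)+o_P(1)$, where $\bar f$ stacks the full sample averages. Up to $o_P(1)$, the two expressions differ by $2^{-r_0}\Gamma^{-1/2}\delta$ and by the contribution of the past of stage $r_0$. That contribution has second moment at most $C2^{-r_0}$.

For the remaining stages, (A.7) and (A.8) give
$$\mathrm P\Bigl\{\Bigl|\sum_{r_0<r\le m}2^{-r/2}G_r\Bigr|>\eta\Bigr\}\le C\sum_{r>r_0}\bigl(e^{-r/C}+\eta^{-1}2^{-r/2}\sqrt r\bigr).$$
Letting $n\to\infty$ and then $r_0\to\infty$ proves $S^*-S^0\xrightarrow{P}0$.

*Step 4: $|\delta|\to\infty$.* Put $e=\delta/|\delta|$. Every $A_r$ is positive semidefinite, so $e^\top A_r\delta\ge0$. Splitting at a large $r_0$ as above shows that $\sum_r2^{-r/2}|\epsilon_r|=O_P(1)$. Hence
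$$\sum_r2^{-r/2}e^\top G_r\ge2^{-1/2}e^\top G_1-O_P(1).$$
By (A.4) and (A.5), $|U_1|\xrightarrow{P}\infty$, and $e^\top U_1\ge|U_1|/C$ with probability tending to one. Lemma 4.1(b) now gives
$$e^\top G_1\ge C^{-1}\min\{|U_1|,T(\mu_1)\}-O_P(1)\xrightarrow{P}\infty.\qquad∎$$

**Proof of Theorem 2.1 and Corollary 2.1.** Apply Theorem 3.1 with $k=2$ and $d=1$. Every subsequence has a further subsequence along which $\delta$ is bounded, tends to $\infty$, or tends to $-\infty$.

In the first case, $S^*-S^0\xrightarrow{P}0$ and $S^0-\Gamma^{-1/2}\delta$ is asymptotically standard normal. In the other two cases, both statistics diverge with the sign of $\delta$. So in every case $\Phi(S^*)-\Phi(S^0)\xrightarrow{P}0$, and the two tests agree with probability tending to one. The corollary follows because every sequence of pairs from $\mathcal P$ satisfies Condition L. ∎
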